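\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Di}{\mathbb{D}}
\newcommand{\Bo}{\mathbb{B}}
\newcommand{\Bc}{\overline{\mathbb{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}

\begin{center}
{\LARGE\bf Betweenness and Contractibility\\[2pt] in the Lion and Man Game}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Yufereva proved that Lion wins by simple pursuit in every compact geodesic space with the betweenness property. Her theorem assumes neither uniqueness of geodesics nor contractibility of loops. We ask what topology such a space can have. We prove that the space, its open balls and the non-empty intersections of two open balls have no non-trivial homotopy groups. In finite dimension the space is an absolute retract, so it is contractible and has the fixed point property. In particular, every geodesic metric on a closed topological manifold has a non-minimizing local geodesic, and a finite 2-complex admits a geodesic metric with the betweenness property exactly when it is collapsible. If betweenness holds only below some scale, then a non-trivial homotopy group produces a closed geodesic, along which Man evades simple pursuit.
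\end{abstract}

\section{Introduction}

In the lion and man game two players with the same maximal speed move in a metric space. We say that Lion wins if, for every $\varepsilon>0$ and all initial positions, he can force the distance to Man below $\varepsilon$. His most obvious strategy is simple pursuit: at regular moments he takes aim at Man and runs along a shortest path.

Simple pursuit succeeds in compact CAT(0) spaces \cite{ABG}. In \cite{BBK} the outcome of the game in certain CAT($\kappa$) domains was related to the way their loops can be contracted. Yufereva \cite{Y} replaced curvature conditions by one axiom on quadruples of points, the betweenness property, and pointed out that contractibility of loops is not among her assumptions. Rates of capture under a uniform version of the axiom were found in \cite{KLN}. For proper \emph{uniquely} geodesic spaces with the betweenness property, the main theorem of \cite{LNP} identifies Lion's success with compactness and with the fixed point property.

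Does Yufereva's theorem apply to any space with a hole, for instance to a sphere with a sufficiently irregular metric? We have not found this question in the literature. If geodesics are unique, one contracts the space along them. But the betweenness property allows several geodesics between arbitrarily close points, and it does not provide a continuous choice of geodesics.

The nearby results of metric geometry assume such a choice. The theorems of Cartan--Hadamard type in \cite{BI} and \cite{M} require locally unique geodesics and a convex local bicombing, respectively. The version of the Lyusternik--Fet theorem in \cite{PS} also requires local uniqueness. With no assumption at all that theorem is false, since a typical convex surface has no closed geodesic \cite{G}.

We show that the betweenness property alone excludes holes of all dimensions and at all scales. We use Birkhoff's curve shortening \cite{Bir} as a set-valued map, together with the classical approximate selection lemma for $UV^n$ sets \cite{L,GGK}. The new ingredient is an induction on connectivity. If all spaces of geodesics are $(k-1)$-connected in a suitable sense, then a $k$-dimensional family of paths can be shortened to a family of geodesics. We then slide the endpoint a little towards the starting point and shorten again. This contracts the family, so all spaces of geodesics are $k$-connected.

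Section~\ref{sec:ex} contains examples, and Section~\ref{sec:geo} restates betweenness in terms of local geodesics. Section~\ref{sec:main} gives the definitions and the results: Proposition~\ref{prop:main} on spaces of trajectories, Theorem~\ref{th:main} on the betweenness property, Theorem~\ref{th:local} on its local version, and three corollaries. The proposition is proved in Section~\ref{sec:prop} and the other results in Section~\ref{sec:th}.

\section{Simple Examples}\label{sec:ex}

Here we use the fact that betweenness holds if and only if every local geodesic is minimizing (Lemma~\ref{lem:beta}).

\paragraph{Example 1}
Give $\R^2$ the norm whose unit ball is
$$K=\{(x_1,x_2)\mid x_1^2+x_2^2\le 1,\ |x_2|\le 1/2\}.$$
Non-zero vectors satisfy $\|u+v\|=\|u\|+\|v\|$ exactly when they are positively proportional or lie in the cone over the same flat side of $K$. This is an equivalence relation, and the norm is additive on each class. So $K$ has the betweenness property, although geodesics fail to be unique in every non-empty open subset of $K$.

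\paragraph{Example 2}
Let $K$ be a closed lune of angle $\alpha\in(0,\pi)$ on the unit sphere, with vertices $A$ and $B$. Its local geodesics are arcs of great circles of length at most $\pi$, so $K$ has the betweenness property. Points approaching $B$ along the two sides are joined to $A$ by unique geodesics, and these have different limits. Hence geodesics from $A$ cannot be chosen continuously.

\paragraph{Example 3}
Glue together the two sides of this lune. The result is a topological sphere. Every local geodesic starting at $A$ follows a meridian and cannot be continued through the conical point $B$, so it is minimizing. Thus, in contrast to the Riemannian case, it is not enough to look at local geodesics from one point.

\paragraph{Example 4}
On the unit sphere $\Sp^n$ all local geodesics of length at most $\pi$ are minimizing, and the geodesics between two antipodes form a sphere $\Sp^{n-1}$. This will show that the bounds in Proposition~\ref{prop:main} and Theorem~\ref{th:local}(a) are sharp.

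\section{Local Geodesics}\label{sec:geo}

Throughout, $(K,d)$ is a non-empty geodesic space which is \emph{proper}: its closed balls $\Bc(A,r)$ are compact. Open balls are denoted by $\Bo(A,r)$. We use the following terms (see \cite{BH}).
\begin{itemize}
\item A \emph{geodesic path} is a distance-preserving map $[a,b]\to K$. A \emph{constant-speed geodesic} is a linear reparametrization of a geodesic path, or a constant map.
\item A \emph{local geodesic} is a map of an interval to $K$ that preserves distances in a neighbourhood of each parameter. A \emph{closed geodesic} is a periodic local geodesic $\R\to K$.
\item A point $B$ \emph{lies between} $A$ and $C$ if $d(A,B)+d(B,C)=d(A,C)$.
\end{itemize}

\begin{definition}
The space $K$ has the \emph{betweenness property} if the following holds for all pairwise distinct $A,B,C,D$. Whenever $B$ lies between $A$ and $C$, and $C$ lies between $B$ and $D$, both $B$ and $C$ lie between $A$ and $D$.
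\end{definition}

\begin{definition}
The \emph{betweenness radius} $\beta=\beta(K)\in[0,\infty]$ is the infimum of the lengths of those local geodesics $[a,b]\to K$ that are not geodesic paths.
\end{definition}

For uniquely geodesic spaces, part (b) below is contained in \cite[Proposition 2.4]{LNP}.

\begin{lemma}\label{lem:beta}
{\rm(a)} Let $B$ lie between $A$ and $C$, let $C$ lie between $B$ and $D$, and let $B\ne C$. If $S=d(A,B)+d(B,C)+d(C,D)<\beta$, then $d(A,D)=S$.

{\rm(b)} The space $K$ has the betweenness property if and only if $\beta=\infty$.
\end{lemma}

\begin{proof}
(a) Concatenate geodesic paths from $A$ to $B$, from $B$ to $C$ and from $C$ to $D$. The first two form a geodesic path, and so do the last two. Since $B\neq C$, the whole is a local geodesic of length $S<\beta$.

(b) If $\beta=\infty$, apply (a). Conversely, assume betweenness and let $\gamma$ be a local geodesic. Divide its domain by points $t_0<\dots<t_n$ so that each $\gamma|_{[t_{i-1},t_{i+1}]}$ is a geodesic path. Suppose that $\gamma|_{[t_0,t_i]}$ is a geodesic path, where $2\le i<n$. Let $A,B,C,D$ be the values of $\gamma$ at $t_0,t_{i-1},t_i,t_{i+1}$. They are pairwise distinct; in particular $A\ne D$, because $d(A,C)>d(A,B)$ and $d(D,C)<d(D,B)$. By betweenness, $\gamma|_{[t_0,t_{i+1}]}$ is a geodesic path. Induction completes the proof.
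\end{proof}

\section{General Statement}\label{sec:main}

\subsection{Dynamics}

The trajectories $L,M\colon[0,\infty)\to K$ of Lion and Man are 1-Lipschitz. Following \cite{Y}, we call $(L,M)$ an \emph{$\varepsilon$-simple-pursuit curve} if, whenever $d(L(i\varepsilon),M(i\varepsilon))\ge\varepsilon$ for an integer $i\ge0$, the point $L((i+1)\varepsilon)$ lies between $L(i\varepsilon)$ and $M(i\varepsilon)$ at distance $\varepsilon$ from $L(i\varepsilon)$.

Our main object is the set of all ways in which a player can get from $A$ to $B$ in time $\ell$. After rescaling time it becomes
$$\Gamma(A,B;\ell)=\{\gamma\colon[0,1]\to K\mid \gamma\text{ is $\ell$-Lipschitz},\ \gamma(0)=A,\ \gamma(1)=B\}.$$
It is compact in the uniform metric by the Arzel\`a--Ascoli theorem, and it is non-empty for $\ell\ge d(A,B)$. The set $G(A,B)=\Gamma(A,B;d(A,B))$ consists of the constant-speed geodesics from $A$ to $B$.

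\subsection{Topological Notions}

All single-valued maps are continuous. We say that a map $\Sp^k\to X$ \emph{contracts in} $X$ if it extends to a map $\Di^{k+1}\to X$ of the ball. A non-empty space is \emph{weakly contractible} if all maps of spheres $\Sp^k$, $k\ge0$, contract in it.

We do not know in advance that the sets $\Gamma(A,B;\ell)$ are locally well behaved, so we study them through their neighbourhoods. Embed $K$ isometrically in a Banach space $E$; it is then closed in $E$. Paths are regarded as points of $C([0,1],E)$. Products of normed spaces carry the maximum norm. The symbol $N_\delta(Z)$ denotes the open $\delta$-neighbourhood of $Z$ in the ambient normed space.

\begin{definition}
Let $U$ be an open subset of a normed space and let $k\ge0$. A compact set $Z\subset U$ is \emph{$k$-null in $U$} if, for some $\delta>0$, we have $N_\delta(Z)\subset U$ and every map $\Sp^k\to N_\delta(Z)$ contracts in $U$.

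A compact set is $UV^n$, where $-1\le n\le\infty$, if it is non-empty and is $k$-null in each of its open neighbourhoods for all integers $0\le k\le n$.
\end{definition}

This is the standard property $UV^n$ \cite{L}. For example, $UV^{-1}$ means non-empty, and $UV^0$ means non-empty and connected.

\subsection{Main Results}

\begin{proposition}\label{prop:main}
If $d(A,B)\le\ell<\beta$, then $\Gamma(A,B;\ell)$ is $UV^\infty$.
\end{proposition}

This leads to the answer to our question.

\begin{theorem}\label{th:main}
Let $K$ be a proper geodesic space with the betweenness property. Then $K$, every open ball in $K$ and every non-empty intersection of two open balls are weakly contractible. If $K$ has finite topological dimension, then $K$ is an absolute retract; in particular, it is contractible and locally contractible.
\end{theorem}

For compact $K$ put $\rad K=\min_A\max_B d(A,B)$.

\begin{theorem}\label{th:local}
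Let $K$ be a compact geodesic space with a non-trivial homotopy group.

{\rm(a)} We have $\beta\le\rad K$.

{\rm(b)} If $\beta>0$, then $K$ contains a closed geodesic.

{\rm(c)} If $0<\lambda<\beta$, then Lion's initial position and Man's trajectory can be chosen so that every $\varepsilon$-simple-pursuit curve with these data and with $\varepsilon<\min\{\lambda,\beta-\lambda\}$ satisfies $d(L(t),M(t))\ge\lambda$ for all $t$.
\end{theorem}

In the corollaries, a metric on a topological space is assumed to induce the given topology.

\begin{corollary}\label{cor:man}
No closed topological manifold $K$ of positive dimension admits a geodesic metric with the betweenness property. More precisely, for every geodesic metric on $K$ and every $\eta>0$ there is a non-minimizing local geodesic of length less than $\rad K+\eta$.
\end{corollary}

The next statement removes uniqueness of geodesics from \cite[Theorem 1.1]{LNP} in finite dimension.

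\begin{corollary}\label{cor:fpp}
For a finite-dimensional proper geodesic space $K$ with the betweenness property, the following are equivalent: $K$ is compact; every continuous self-map of $K$ has a fixed point; Lion wins in $K$.
\end{corollary}

Not every compact absolute retract occurs in Theorem~\ref{th:main}. The last corollary excludes, for example, the dunce hat. It is a counterpart of White's theorem \cite{W} on metrics with unique midpoints.

\begin{corollary}\label{cor:two}
A finite simplicial complex of dimension at most two admits a geodesic metric with the betweenness property if and only if it is collapsible.
\end{corollary}

We do not know whether an infinite-dimensional compact geodesic space with the betweenness property must be contractible, rather than only weakly contractible.

\section{Proof of Proposition \ref{prop:main}}\label{sec:prop}

Subsections~\ref{sub:null} and~\ref{sub:energy} contain supporting statements that do not use betweenness. The induction is carried out in Subsections~\ref{sub:crit} and~\ref{sub:slide}.

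\subsection{Null Sets}\label{sub:null}

We shall use three elementary facts.
\begin{enumerate}
\item[(N1)] A compact subset of a set that is $k$-null in $U$ is $k$-null in $U$. If the intersection $Z$ of a nested family of compact subsets of $U$ is $k$-null in $U$, then so is some member of the family. Indeed, some member lies in $N_{\delta/2}(Z)$.
\item[(N2)] A finite product of $UV^n$ sets is $UV^n$.
\item[(N3)] The property $UV^n$ is invariant under homeomorphisms $Z\to Z'$. Indeed, by Dugundji's theorem the homeomorphism and its inverse extend to maps $H,H'$ of the ambient normed spaces. If $f$ is a sphere close to $Z'$, then $H'f$ is close to $Z$ and contracts near $Z$. So $HH'f$ contracts near $Z'$, and it is joined to $f$ by short segments.
\end{enumerate}

Let $Z,Z'$ be compact subsets of normed spaces. A \emph{$UV^n$ relation} from $Z$ to $Z'$ is a closed set $\Phi\subset Z\times Z'$ such that $\Phi(z)=\{z'\mid(z,z')\in\Phi\}$ is $UV^n$ for every $z\in Z$. The next lemma is classical (compare \cite{L,GGK}). We include a proof of the form we need.

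\begin{lemma}\label{lem:select}
Let $k\geq0$, let $\Phi$ be a $UV^{k-1}$ relation from $Z$ to $Z'$, and let $\eta>0$. There is $\delta\in(0,\eta]$ with the following property. For every finite polyhedron $P$ of dimension at most $k$ and every map $f\colon P\to N_\delta(Z)$, there is a map $g\colon P\to N_\eta(Z')$ such that $(f(u),g(u))\in N_\eta(\Phi)$ for all $u\in P$.
\end{lemma}

\begin{proof}
For $k=0$ take $\delta=\eta$ and use that the values of $\Phi$ are non-empty.

Let $k\ge1$. For each $z\in Z$ choose $\rho_z>0$ such that all maps $\Sp^{k-1}\to N_{2\rho_z}(\Phi(z))$ contract in $N_\eta(\Phi(z))$. Since $\Phi$ is compact, there is $r_z\in(0,\eta)$ such that $\Phi(y)\subset N_{\rho_z}(\Phi(z))$ for all $y\in Z$ with $\|y-z\|<r_z$. Cover $Z$ by finitely many open balls with centres $z_i\in Z$ and radii $r_{z_i}/4$. Let $\eta'$ be the least of the numbers $\rho_{z_i}$ and $r_{z_i}/4$. Take $\delta\le\eta'$ from the inductive hypothesis for $k-1$ and $\eta'$.

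Given $f$, triangulate $P$ so that the image of each simplex has diameter less than $\eta'$. On the $(k-1)$-skeleton choose $g$ such that $(f,g)$ takes values in $N_{\eta'}(\Phi)$. Let $\tau$ be a $k$-simplex. For some $i$ we have $\|f-z_i\|<3r_{z_i}/4$ on $\tau$. If $u\in\partial\tau$, then $(f(u),g(u))$ is $\eta'$-close to some $(y,y')\in\Phi$. Here $\|y-z_i\|<r_{z_i}$, and so $g(u)\in N_{2\rho_{z_i}}(\Phi(z_i))$. Hence $g$ extends to a map $\tau\to N_\eta(\Phi(z_i))$. On $\tau$ the pair $(f,g)$ is then $\eta$-close to $\{z_i\}\times\Phi(z_i)\subset\Phi$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $Z,Z'$ be compact subsets of an open set $U$, and let $\Phi$ be a $UV^{k-1}$ relation from $Z$ to $Z'$. Suppose that the straight segment $[z,z']$ lies in $U$ for every $(z,z')\in\Phi$. If $Z'$ is $k$-null in $U$, then so is $Z$.
\end{lemma}

\begin{proof}
The union $T$ of these segments is compact. Choose $\eta$ such that $N_\eta(T)\subset U$ and all $k$-spheres in $N_\eta(Z')$ contract in $U$. Take $\delta$ from Lemma~\ref{lem:select}. For $f\colon\Sp^k\to N_\delta(Z)$ that lemma gives a map $g\colon\Sp^k\to N_\eta(Z')$, and the linear homotopy from $f$ to $g$ stays in $N_\eta(T)$.
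\end{proof}

\subsection{Behaviour of Energy}\label{sub:energy}

We now describe the set-valued Birkhoff process. Fix $\ell>0$, $s\in(0,1]$ and an even number $N\ge4$. Put $h=s/N$, and call $t_i=ih$, $0\le i\le N$, the \emph{nodes}. Let $W$ be one of the following compact sets.
\begin{itemize}
\item \emph{Paths.} For a given $\sigma\in\Gamma(A,B;\ell)$, the set $W$ consists of all $\gamma\in\Gamma(A,B;\ell)$ with $\gamma=\sigma$ on $[s,1]$. The nodes $t_1,\dots,t_{N-1}$ are called \emph{inner}.
\item \emph{Loops.} Here $s=1$, and $W\subset C(\R/\mathbb Z,E)$ consists of all $\ell$-Lipschitz maps $\R/\mathbb Z\to K$. Indices are taken modulo $N$, and all nodes are inner.
\end{itemize}

For $p\in\{0,1\}$ and $\gamma\in W$ define $\Phi_p(\gamma)\subset W$ as follows. Keep the values of $\gamma$ at the nodes $t_i$ with $i\equiv p\pmod 2$. For paths, keep them also at $0$ and on $[s,1]$. Then replace each arc between consecutive kept nodes by an arbitrary constant-speed geodesic with the same endpoints.

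The relation $\Phi_p$ is closed. Each of its values is homeomorphic to a finite product of sets $G(A',B')$ with $d(A',B')\le2h\ell$. Every parameter in $[0,s]$ is within $h$ of a kept node, so
\begin{equation}\label{eq:move}
\|\gamma'-\gamma\|\le 2h\ell\qquad\text{for }\gamma'\in\Phi_p(\gamma).
\end{equation}

Define the \emph{energy}, a continuous function on $W$, by
$$e(\gamma)=\sum_{i=1}^N d\bigl(\gamma(t_{i-1}),\gamma(t_i)\bigr)^2 .$$
Call $\gamma\in W$ \emph{straight} if it is a constant-speed geodesic on $[t_{i-1},t_{i+1}]$ for every inner node $t_i$. A straight curve is either constant or a linearly reparametrized local geodesic; for paths this refers to the part over $[0,s]$. The straight curves form a compact set $\Sigma\subset W$.

\begin{lemma}\label{lem:birkhoff}
Let $U$ be an open set containing $N_{3h\ell}(W)$. Suppose that $G(A',B')$ is $UV^{k-1}$ whenever $d(A',B')\le2h\ell$. If $e$ is constant on $\Sigma$ and $\Sigma$ is $k$-null in $U$, then $W$ is $k$-null in $U$.
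\end{lemma}

\begin{proof}
In this proof `null' means $k$-null in $U$. By (N2), (N3), \eqref{eq:move} and Lemma~\ref{lem:transfer}, a compact set $Z\subset W$ is null as soon as the compact set $\Phi_p(Z)$ is null.

Consider an inner node that is not kept. Let $a,b$ be the distances from its image to the images of its two neighbours, and let $c$ be the distance between the latter. The replacement changes the terms $a^2+b^2$ of the energy into $c^2/2$. We have
$$a^2+b^2\ge (a+b)^2/2\ge c^2/2,$$
with equality throughout only if $a=b=c/2$. So $\Phi_p$ does not increase the energy. Moreover,
\begin{equation}\label{eq:straight}
\gamma'\in\Phi_0(\gamma),\quad\gamma''\in\Phi_1(\gamma'),\quad e(\gamma'')=e(\gamma')\quad\Longrightarrow\quad\gamma'\in\Sigma .
\end{equation}
Indeed, $\gamma'$ is a constant-speed geodesic around each odd node by construction, and around each even inner node by the equality case.

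Let $m_0=\min_W e$, and put $Z_m=\{\gamma\in W\mid e(\gamma)\le m\}$ for $m\ge m_0$. By \eqref{eq:straight} we have $\Phi_0(Z_{m_0})\subset\Sigma$. Hence $e=m_0$ on $\Sigma$, and $Z_{m_0}$ is null.

Suppose that $W$ is not null. By (N1) there is a least $m$ for which $Z_m$ is not null, and $m>m_0$. The compact set $Z''=\Phi_1(\Phi_0(Z_m))\subset Z_m$ is not null either. If it contained a curve of energy $m$, then \eqref{eq:straight} would give a straight curve of energy $m>m_0$. Therefore $Z''\subset Z_{m'}$ for some $m'<m$, and $Z''$ is null. This is a contradiction.
\end{proof}

\subsection{The Critical Moment}\label{sub:crit}

We prove by induction on $k\ge-1$ that \emph{all} the sets $\Gamma(A,B;\ell)$ with $d(A,B)\le\ell<\beta$ are $UV^k$. They are non-empty, which settles $k=-1$. Let $k\ge0$ and assume that they are all $UV^{k-1}$.

Fix $\Gamma=\Gamma(A,B;\ell)$ and an open set $U\supset\Gamma$. We must show that $\Gamma$ is $k$-null in $U$; again we simply say `null'. Put $v=d(A,B)$. We may assume that $v<\ell$. Indeed, $\Gamma(A,B;v)$ is the intersection of the nested compact sets $\Gamma(A,B;\ell')$ with $v<\ell'<\beta$, and one of these lies in any given neighbourhood of it.

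Choose $\eta>0$ with $N_\eta(\Gamma)\subset U$, and fix one geodesic $\sigma\in G(A,B)$. For $s\in[0,1]$ put
$$W_s=\{\gamma\in\Gamma\mid\gamma=\sigma\text{ on }[s,1]\},\qquad G_s=W_s\cap G(A,B).$$
The sets $W_s$ increase from $W_0=\{\sigma\}$ to $W_1=\Gamma$, and $W_s=\bigcap_{u>s}W_u$ for $s<1$.

Suppose that $\Gamma$ is not null. By (N1) there is a least $s$ such that $W_s$ is not null. A point is null, so $s>0$.

Apply Lemma~\ref{lem:birkhoff} to $W=W_s$, taking $N$ so large that $3h\ell<\eta$. Since $2h\ell<\beta$, the condition on $G(A',B')$ holds by the inductive hypothesis. A straight curve has length at most $\ell<\beta$, so on $[0,s]$ it is a constant-speed geodesic from $A$ to $\sigma(s)$. Thus $\Sigma=G_s$, and the energy has the constant value $N(hv)^2$ on this set. Since $W_s$ is not null, the lemma shows that
\begin{equation}\label{eq:notnull}
G_s\text{ is not null.}
\end{equation}

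\subsection{Sliding the Endpoint}\label{sub:slide}

The curves of $G_s$ have speed $v<\ell$. We use the spare speed to make them join $\sigma$ earlier. Choose $a\in(0,s)$ such that
$$v\,\frac{s+a}{s-a}\le\ell,\qquad 2av<\eta .$$
For $\gamma\in G_s$ define a $v$-Lipschitz path $\tilde\gamma\colon[0,s+a]\to K$ by $\tilde\gamma(t)=\gamma(t)$ for $t\le s$ and $\tilde\gamma(t)=\sigma(2s-t)$ for $t\ge s$. It follows $\gamma$ to $\sigma(s)$ and then returns along $\sigma$ to $\sigma(s-a)$. Put
$$\psi(\gamma)(t)=
\begin{cases}
\tilde\gamma\bigl(\frac{s+a}{s-a}\,t\bigr),&0\le t\le s-a,\\[2pt]
\sigma(t),&s-a\le t\le1.
\end{cases}$$
Then $\psi$ is a continuous map $G_s\to W_{s-a}$.

We claim that $\|\psi(\gamma)-\gamma\|\le2av$. On $[0,s-a]$ the argument of $\tilde\gamma$ is shifted by at most $2a$. On $[s-a,s]$ both curves are within $av$ of $\sigma(s)$. On $[s,1]$ they coincide.

So the segments $[\gamma,\psi(\gamma)]$ lie in $U$. The set $W_{s-a}$ is null by the choice of $s$. By Lemma~\ref{lem:transfer}, applied to the graph of $\psi$, the set $G_s$ is null. This contradicts \eqref{eq:notnull} and proves Proposition~\ref{prop:main}.\qed

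\section{Proofs of the Theorems}\label{sec:th}

\subsection{From Paths to Balls}

Assume in this subsection that $\beta>0$. For a compact set $Z\subset K$, let $C_A(Z)$ be the union of the images of all geodesic paths from $A$ to points of $Z$.

\begin{lemma}\label{lem:cone}
{\rm(a)} Let $Z\subset\Bo(A,\beta)$ be compact. Then $C_A(Z)$ is compact, and $Z$ is $k$-null in $N_\eta(C_A(Z))$ for all $k\ge0$ and $\eta>0$. In particular, closed balls of radius less than $\beta$ are $UV^\infty$.

{\rm(b)} If $r,r'>0$ and $d(A,B)\le r+r'<\beta$, then $\Bc(A,r)\cap\Bc(B,r')$ is $UV^\infty$.
\end{lemma}

\begin{proof}
(a) The set $Z'=\bigcup_{z\in Z}G(A,z)$ is compact by the Arzel\`a--Ascoli theorem, and hence so is $C_A(Z)$. By Proposition~\ref{prop:main}, $\Phi(z)=G(A,z)$ is a $UV^\infty$ relation from $Z$ to $Z'$. Take $\delta$ from Lemma~\ref{lem:select}, and let $g$ correspond to a map $f\colon\Sp^k\to N_\delta(Z)$. Deform $f(u)$ linearly to $g(u)(1)$, then along the path $g(u)$ to $g(u)(0)$, and then linearly to $A$. This homotopy stays in $N_\eta(C_A(Z))$. If $Z$ is a closed ball centred at $A$, then $C_A(Z)=Z$.

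(b) Let $Z$ be the intersection, $\Gamma=\Gamma(A,B;r+r')$ and $t_*=r/(r+r')$. Evaluation at $t_*$ maps $\Gamma$ onto $Z$. Its fibre $\Phi(z)$ is homeomorphic to $\Gamma(A,z;r)\times\Gamma(z,B;r')$, and so is $UV^\infty$. Given $\eta$, choose $\eta'\le\eta$ such that $k$-spheres in $N_{\eta'}(\Gamma)$ contract in $N_\eta(\Gamma)$. Apply Lemma~\ref{lem:select} to $\Phi$ and $\eta'$. A map $f\colon\Sp^k\to N_\delta(Z)$ is linearly homotopic in $N_\eta(Z)$ to $u\mapsto g(u)(t_*)$. Evaluating a contraction of $g$ at $t_*$ contracts the latter map in $N_\eta(Z)$.
\end{proof}

These contractions take place in $E$. A standard argument by successive approximation moves them into $K$.

\begin{lemma}\label{lem:push}
Let $P$ be a finite polyhedron of dimension at most $k$, let $Q$ be a subpolyhedron, and let $0<(6k+1)r<\beta$. For every map $f\colon P\to N_r(K)$ with $f(Q)\subset K$ there is a map $g\colon P\to K$ such that $g=f$ on $Q$ and $\|g-f\|\le(12k+2)r$.
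\end{lemma}

\begin{proof}
We first show that for each $\eta\in(0,r]$ there is $g\colon P\to N_\eta(K)$ with $g=f$ on $Q$ and $\|g-f\|\le(6k+1)r$. This is clear for $k=0$.

Let $k\ge1$. Triangulate $(P,Q)$ so that the image of each simplex has diameter less than $r$. For each $k$-simplex $\tau\not\subset Q$ choose $A_\tau\in K$ with $\|f-A_\tau\|<2r$ on $\tau$, and put $Z_\tau=\Bc(A_\tau,(6k-2)r)$. These finitely many balls are $UV^\infty$. So there is $\eta'\in(0,\eta]$ such that, for every $\tau$, all $(k-1)$-spheres in $N_{\eta'}(Z_\tau)$ contract in $N_\eta(Z_\tau)$.

Define $g$ on the $(k-1)$-skeleton by induction, with $\eta'$ in place of $\eta$, and put $g=f$ on $Q$. For $u\in\partial\tau$ the point $g(u)$ is $\eta'$-close to some $w\in K$, and
$$d(w,A_\tau)<\eta'+(6k-5)r+2r\le(6k-2)r .$$
Thus $g(\partial\tau)\subset N_{\eta'}(Z_\tau)$, and $g$ extends to a map $\tau\to N_\eta(Z_\tau)$. On $\tau$ we get $\|g-f\|\le\eta+(6k-2)r+2r\le(6k+1)r$, as required.

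Starting from $f_0=f$, we now obtain maps $f_j\colon P\to N_{2^{-j}r}(K)$ that agree with $f$ on $Q$ and satisfy $\|f_{j+1}-f_j\|\le(6k+1)2^{-j}r$. They converge uniformly. The limit takes values in the closed set $K$ and is the desired map.
\end{proof}

Applying Lemma~\ref{lem:push} to the pair $(\Di^{k+1},\Sp^k)$ gives the following.

\begin{remark}\label{rem:push}
Let $C\subset K$ be compact. If a map $\Sp^k\to C$ contracts in $N_\eta(C)$ for every $\eta>0$, then it contracts in every neighbourhood of $C$ in $K$. In particular, by Lemma~\ref{lem:cone}(a), a map $f\colon\Sp^k\to\Bo(A,\beta)$ contracts in every neighbourhood of $C_A(f(\Sp^k))$ in $K$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main} and Theorem~\ref{th:local}(a)]
By Remark~\ref{rem:push}, every ball $\Bo(A,r)$ with $0<r\le\beta$ is weakly contractible. If $K$ is compact and $\beta>\rad K$, then $K$ is such a ball. This proves Theorem~\ref{th:local}(a).

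Under the betweenness property $\beta=\infty$, so all open balls and $K$ itself are weakly contractible. A sphere in the intersection of two open balls lies in the intersection of two slightly smaller concentric closed balls. By Lemma~\ref{lem:cone}(b) and Remark~\ref{rem:push}, it contracts in the original intersection.

In particular, $K$ is $n$-connected and locally $n$-connected for every $n$. A metrizable space of dimension at most $n$ with these two properties is an absolute retract \cite[Chapter V]{Hu}.
\end{proof}

\subsection{Closed Geodesics}

\begin{proof}[Proof of Theorem~\ref{th:local}(b)]
Let $K$ be compact with $\beta>0$, and suppose that it has no closed geodesic. We show by induction that all $k$-spheres contract in $K$. This holds for $k=0$. Assume it for $k$, and let $f\colon\Sp^{k+1}\to K$ be a based map. Regard $f$ as a based map $\hat f$ from $\Sp^k$ to the space of based loops in $K$. The image $Z$ of $\hat f$ is a compact, hence equicontinuous, set of loops.

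Choose $r>0$ with $(6k+13)r<\beta$. Put $O=N_r(K)$, and let $U\subset C(\R/\mathbb Z,E)$ be the open set of all loops in $O$. Choose an even $N\ge4$ such that, with $h=1/N$,
$$d(\gamma(t),\gamma(t'))\le r/2\qquad\text{for }\gamma\in Z,\ |t-t'|\le2h .$$
Put $\ell=r/(4h)$, and let $W$ be the set of $\ell$-Lipschitz loops in $K$. Then $2h\ell<\beta$ and $N_{3h\ell}(W)\subset U$.

Since there are no closed geodesics, $\Sigma$ is the set of constant loops in $K$, and $e=0$ on $\Sigma$. This set is $k$-null in $U$. Indeed, deforming each loop $\gamma$ linearly to $\gamma(0)$ turns a $k$-sphere in $N_\delta(\Sigma)$ into a $k$-sphere of constant loops, that is, a $k$-sphere in $N_\delta(K)$. If $(12k+2)\delta<r$, then by Lemma~\ref{lem:push} this sphere is linearly homotopic in $O$ to a sphere in $K$. The latter contracts by the inductive hypothesis.

By Proposition~\ref{prop:main} and Lemma~\ref{lem:birkhoff}, $W$ is $k$-null in $U$. The rule defining $\Phi_0$ also gives a $UV^\infty$ relation from $Z$ to $W$, which moves loops by at most $3r/4$. So $Z$ is $k$-null in $U$ by Lemma~\ref{lem:transfer}, and $\hat f$ contracts in $U$.

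It follows that $f$ contracts in $O$. For $k=0$ this is immediate. For $k\ge1$, note that the evaluation fibration $U\to O$ has a section given by the constant loops. Hence the inclusion of its fibre $\Omega O$ is injective on $\pi_k(\Omega O)=\pi_{k+1}(O)$. Finally, Lemma~\ref{lem:push} for the pair $(\Di^{k+2},\Sp^{k+1})$ shows that $f$ contracts in $K$.
\end{proof}

\begin{remark}
This argument, including Lemmas~\ref{lem:cone}(a) and~\ref{lem:push}, uses only that $G(A,B)$ is $UV^\infty$ whenever $d(A,B)$ is below a fixed positive number. So it also covers the locally uniquely geodesic spaces of \cite[Theorem 5.1]{PS}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:local}(c)]
Let $\gamma$ be a closed geodesic. Put $L(0)=\gamma(0)$ and $M(t)=\gamma(t+\lambda)$. Write $L_i=L(i\varepsilon)$ and $M_i=M(i\varepsilon)$. We claim that
$$d(L_i,M_i)=\lambda,\qquad d(L_i,M_{i+1})=\lambda+\varepsilon .$$
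For $i=0$ this holds because $\lambda+\varepsilon<\beta$. Suppose that it holds for $i$. Then $d(L_{i+1},M_i)=\lambda-\varepsilon$, and the triangle inequality gives $d(L_{i+1},M_{i+1})=\lambda$. So $M_i$ lies between $L_{i+1}$ and $M_{i+1}$. Since $2\varepsilon<\beta$, the point $M_{i+1}$ lies between $M_i$ and $M_{i+2}$. Lemma~\ref{lem:beta}(a) now yields $d(L_{i+1},M_{i+2})=\lambda+\varepsilon$, which proves the claim.

For $t\in[i\varepsilon,(i+1)\varepsilon]$ we conclude that $d(L(t),M(t))\ge d(L_i,M_{i+1})-\varepsilon=\lambda$.
\end{proof}

\subsection{The Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:man}]
A closed $n$-manifold has non-zero $n$-th homology with coefficients in $\mathbb Z/2$. For $n\ge1$ it is therefore not weakly contractible, and Theorem~\ref{th:local}(a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fpp}]
Let $K$ be compact. Lion wins by \cite[Theorem 1]{Y}. By Theorem~\ref{th:main}, $K$ is a compact retract of $E$, so it has the fixed point property by Schauder's theorem.

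If $K$ is not compact, we argue as in \cite{LNP}. Being proper and unbounded, $K$ contains a geodesic ray $\gamma$. The map $x\mapsto\gamma(d(\gamma(0),x)+1)$ has no fixed point. If Lion starts at $\gamma(0)$ and $M(t)=\gamma(t+1)$, then the distance between the players is always at least $1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Suppose that the complex $K$ has a geodesic metric with the betweenness property. Collapse it as far as possible, to a subcomplex $Y$. By Theorem~\ref{th:main}, $Y$ is contractible. If $Y$ has no triangles, it is a tree without free vertices, that is, a point.

Otherwise let $Y_2$ be the union of the triangles of $Y$. Each edge of $Y_2$ lies in at least two of them. Fix $A\in K$, and let $B$ be a point of $Y_2$ farthest from $A$. Subdivide $K$ so that $B$ is a vertex. The link of $B$ in $Y_2$ is a finite graph with all degrees at least two, so it contains a circle $Z$. Every $z\in Z$ satisfies $z\ne B$ and $d(A,z)\le d(A,B)$. Hence $B\notin C_A(Z)$, and $Z$ contracts in $K\setminus\{B\}$ by Remark~\ref{rem:push}.

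On the other hand, $H_2(K,K\setminus\{B\})$ is the first homology of the link of $B$ in $K$. This link is a graph, so $Z$ defines a non-zero class there. Since $H_2(K)=0$, the boundary map $H_2(K,K\setminus\{B\})\to H_1(K\setminus\{B\})$ is injective. Thus $Z$ is not null-homologous in $K\setminus\{B\}$, a contradiction.

Conversely, build a collapsible complex from a point by elementary expansions. At each stage we represent it as a complex of unit edges and unit squares whose vertex links have no cycles of fewer than four edges. The original vertices will be vertices, and the original edges will be edge paths.

Adding a pendant edge preserves these conditions. Adding a triangle with a free edge means attaching a disc along an embedded edge path $J$. To do this, put one new square on each edge of $J$. At each interior vertex of $J$, insert one more square between the two new squares that meet there. The link of such a vertex gains a path of three edges joining two distinct old vertices. The links of the ends of $J$ gain pendant edges, and the links of the new vertices are paths. So the conditions are again preserved.

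The final square complex is simply connected and satisfies the link condition, so it is CAT(0) \cite[Chapter II.5]{BH}. Local geodesics in a CAT(0) space are minimizing \cite[Proposition II.1.4]{BH}, and Lemma~\ref{lem:beta}(b) gives the betweenness property.
\end{proof}

\end{document}
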